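# On Joint versus Pairwise Ranking in Steel's Problem: Distribution-Free Comparisons Cost One Replicate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $K$ treatments with $n$ responses each are compared with $n_0$ control responses, and that the familywise error rate must be controlled for all distributions. If the sample sizes stay fixed while $K$ grows, Steel's test loses all power, as does every rule that looks at one treatment and the control at a time. We give a rule based on joint ranks whose familywise error rate is at most $1/\{n(n_0-1)\}$ for every $K$, with arbitrary ties, under population sampling or randomization. We then determine, for arbitrary distributions and every level, exactly when a distribution-free procedure can have power tending to one. If effective treatments are rare and $nn_0\ge1/\alpha$, this is possible with $n$ replicates if and only if an oracle who knows the distributions can succeed with $n-1$. The joint rank rule attains this boundary under a monotone likelihood ratio. For $n\ge3$ the lost replicate is recovered by a control sample of order $K^{1/(2n)}$ and by nothing smaller, whereas pairwise rules need order $K^{1/n}$.

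**Keywords**: Multiple Comparisons with a Control, Joint Ranks, Familywise Error Rate, Small Samples

**AMS Subject Classifications**: 62G10, 62J15, 62G20

## 1 Introduction and Review

Steel (1959) compares several treatments with a control by ranking each treatment sample together with the control sample only. The alternative, as in Dunn (1964), is to rank all samples together. Scholz (2023) supplied the randomization theory for Steel's test with ties and left open the question of the relative merits of these two ways of ranking.

The known answers concern a fixed number of large samples. The two rankings are then equivalent under local alternatives (Koziol and Reid, 1977), and neither dominates in approximate Bahadur efficiency (Fairley and Pearl, 1984). The main argument for pairwise ranking is validity. The joint ranks of two samples are affected by all the others, so the usual joint rank procedures can exceed their nominal error rate when only some hypotheses are true (Oude Voshaar, 1980).

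Screening experiments have the opposite shape, with many treatments and a handful of responses for each. A two-sample permutation $p$-value cannot fall below $\binom{n_0+n}{n}^{-1}$, which seems to cap the number of comparisons. The same floor applies to the batch conformal $p$-values of Lee, Dobriban and Tchetgen Tchetgen (2025). Pooling all samples removes the floor if only the complete null hypothesis is tested, as in Mosteller (1948). For that problem Stoepker et al. (2020) show that permutation tests attain the oracle's detection boundary in exponential families when $n/\log^3K\to\infty$. Such tests do not say which treatments differ from the control.

We show that the cap belongs to pairwise ranking and not to the problem, and we find the true limit. For $n\ge3$, rare effective treatments and a level $\alpha\ge1/(nn_0)$, the comparison is as follows.

| Control sample size $n_0$ | Best pairwise rule | Best distribution-free procedure |
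|---|---|---|
| fixed | no power | matches the oracle with $n-1$ replicates |
| order $K^{1/(2n)}$ | no power | matches the oracle with $n$ replicates |
| a large multiple of $K^{1/n}$ | matches the oracle with $n$ replicates | matches the oracle with $n$ replicates |

Here "matches" means that the power tends to one against the same alternatives. When effective treatments are numerous the cost is higher, and it too is determined exactly.

Setting a cutoff by means of decoys is familiar from target–decoy and knockoff methods (Elias and Gygi, 2007; Barber and Candès, 2015). Familywise versions are given by Janson and Su (2016) and by Lee, Barber, Samworth and Ren (2026). There each hypothesis, or block of hypotheses, competes with negative controls of its own. Here there is one small control sample, and the decoys are found among the treatment samples. Our lower bounds combine contamination in the spirit of Bahadur and Savage (1956) with the second moment method of Ingster (1997). The statistic of Section 5 rests on a moment inequality for mixtures of the kind used by Chao (1987).

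## 2 Assumptions and Notation

We observe a control sample $X$ of size $n_0$ and treatment samples $Y_1,\ldots,Y_K$. Except in Theorem 1, the treatment samples have a common fixed size $n\ge2$. Ties are allowed throughout.

In the population model the samples are independent random samples from arbitrary distributions $F_0,F_1,\ldots,F_K$, and the hypothesis $H_i$ is $F_i=F_0$. In the randomization model fixed subjects are assigned at random to the positions in the samples. There $H_i$ says that every subject would respond in the same way to treatment $i$ and to the control. In both models, if $H_i$ is true, exchanging entries of $Y_i$ with entries of $X$ preserves the joint distribution of all the data.

A procedure, possibly randomized, has *level* $\alpha\in(0,1)$ if its probability of rejecting some true $H_i$ is at most $\alpha$ for all $F_0,\ldots,F_K$. A procedure valid in the randomization model has this property, as one sees by drawing the subjects at random. Our impossibility results therefore apply to both models.

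Power is evaluated in the following screening model. Ineffective treatments and the control have distribution $F$, and effective treatments have distribution $G$. Each treatment is independently effective with probability $s/K$, where $1\le s\le K/2$. A treatment sample thus has law
$$R=(1-s/K)F^n+(s/K)G^n .$$
Let $P_i$ be the distribution under which $X\sim F^{n_0}$, $Y_i\sim G^n$ and the other samples have law $R$, all independently. The *power* is
$$\beta=\frac1K\sum_{i=1}^K P_i(\text{reject }H_i).$$
All of $F$, $G$ and $s$ may vary with $K$. A sequence of procedures is *consistent* if $\beta\to1$ as $K\to\infty$.

Two families of conditions will be used. The sets in them may vary with $K$.

$C_m$: there are sets $A$ with $G(A)\to1$ and $K\,F(A)^m\to0$.

$D_j$: there are sets $B$ with $F(B)\to1$ and $s\,G(B)^j\to0$.

Condition $C_m$ describes an oracle who knows $F$ and $G$ and has $m$ replicates. By rejecting when all $m$ responses lie in $A$, the oracle is consistent and has error rate tending to zero. For $s=1$ this is possible only under $C_m$, as shown in the Appendix.

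We write $f$ and $g$ for the densities of $F$ and $G$ with respect to $F+G$. The likelihood ratio is *monotone* if $g/f$ can be taken nondecreasing.

## 3 Pairwise and Joint Ranking

Call a procedure *pairwise* if its decision on $H_i$ uses no data other than $X$ and $Y_i$. Steel's test with a fixed critical value is pairwise, and so is any Bonferroni-adjusted two-sample permutation test.

**Proposition 1.** *If $n_0=o(K^{1/n})$, pairwise procedures of level $\alpha$ satisfy $\limsup\beta\le\alpha$, whatever $F$ and $G$ may be.*

*Proof.* Choose $\epsilon$ with $n_0\epsilon\to0$ and $K\epsilon^n\to\infty$, and draw every sample from $(1-\epsilon)F+\epsilon G$. All hypotheses are true. With probability tending to one, the whole control sample comes from $F$ and some treatment sample comes wholly from $G$. Pick one such sample at random. Its index is uniform, so it is rejected with probability $\beta$. ∎

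In this construction a sample wholly from $G$ is accompanied by many samples that mix responses from $F$ and $G$. A pairwise rule cannot see them, but a joint rule can require their absence.

Fix integers $h,j\ge1$ with $h+j\le n_0$, and let $\tau$ be the $h$-th largest control response. Call a response *low* if it is at most $\tau$, and *high* otherwise. A treatment sample with exactly $j$ low responses is a *decoy*.

Choose any score for collections of responses, such as their minimum or their sum. The score may also depend on the unordered pool of all responses, so the sum of the joint midranks is allowed. The score of a decoy is that of its high responses. The rule is:

> Reject $H_i$ if $Y_i$ has no low response and, whichever $j$ responses are deleted from it, the remainder scores strictly higher than every decoy.

**Theorem 1.** *Let the treatment samples have any sizes, the smallest being $n_*>j$. In either model and for every $K$, the number $V$ of false rejections satisfies*
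$$P(V\ge1)\le E(V)\le \binom{h+j-1}{j}\Big/\left\{\binom{n_*}{j}\binom{n_0-h}{j}\right\}.$$

*Proof.* List the controls in decreasing order, breaking ties by position. Take a true $H_i$, a set $S$ of $j$ positions in $Y_i$, and a set $T$ of $j$ positions in $X$. Let $E_{iST}$ be the event that $H_i$ is rejected and $T$ avoids the first $h$ controls in the list. Then
$$\sum_{i,S,T}I_{E_{iST}}\ \ge\ V\binom{n_*}{j}\binom{n_0-h}{j}.$$
Let $E'_{iST}$ be the image of $E_{iST}$ under the exchange of the entries in $S$ and $T$, taken in order of position. The two events have the same probability.

Now fix a data set, and let $\tau'$ be its $(h+j)$-th largest control response. Suppose that it lies in $E'_{iST}$. The exchange kept the first $h$ controls and brought in $j$ high responses, so $\tau'$ equals the value of $\tau$ before the exchange. The other treatment samples and the unordered pool were not changed.

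Hence, relative to $\tau'$, sample $i$ is the decoy with strictly highest score, and $S$ is the set of its low positions. This determines $i$ and $S$. The set $T$ consists of high control positions, of which there are at most $h+j-1$. A data set therefore lies in at most $\binom{h+j-1}{j}$ of the events $E'_{iST}$. Taking expectations completes the proof. ∎

The choice $h=1$ with the minimum as score will be called *gap rule $j$*. It depends only on the joint ranks and has level $1/\{\binom nj\binom{n_0-1}{j}\}$. Gap rule 1 has level $0.05$ for $(n,n_0)=(2,11)$, $(3,8)$, $(4,6)$ or $(5,5)$.

For $n_0\ge n$, the *combined rule* rejects when any of the gap rules $1,\ldots,n-1$ does. Its error rate is at most the sum of their levels, which is below $0.05$ for $(n,n_0)=(3,10)$ or $(5,8)$.

## 4 The Cost of Being Distribution-Free

In this section $n_0$ is fixed. Put
$$J=\{j\in\{1,\ldots,n-1\}:\ C_{n-j}\text{ and }D_j\text{ hold}\}.$$
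For $j\in J$, a sample with $j$ responses typical of $F$ and $n-j$ typical of $G$ is unlikely to occur anywhere in the experiment. Condition $C_{n-j}$ excludes it among the ineffective treatments, and $D_j$ among the effective ones. For $0<\epsilon<1$ and integers $k\ge1$ define
$$\theta=\sum_{j\in J}\binom nj(1-\epsilon)^j\epsilon^{n-j},\qquad
\pi_J(k,\epsilon)=(1-\epsilon)^{n_0}\left\{(1-\theta)^k-(1-\theta-\epsilon^n)^k\right\},$$
and let
$$\alpha^*(J)=\sup_{k,\epsilon}\pi_J(k,\epsilon).$$

Clearly $\alpha^*(\emptyset)=1$. For nonempty $J$ the expression in braces is at most $k\epsilon^n(1-\theta)^{k-1}\le\epsilon^n/\theta$. Thus for $j\in J$ with $j\le n_0$,
$$\alpha^*(J)\le\sup_\epsilon\frac{\epsilon^j(1-\epsilon)^{n_0-j}}{\binom nj}\le\frac1{\binom nj\binom{n_0}{j}}.\tag{1}$$

To exclude oscillation with $K$, call a sequence $(F,G,s)$ *regular* if each of $C_1,\ldots,C_{n-1},D_1,\ldots,D_{n-1}$ holds either along the whole sequence or along no subsequence. There are finitely many conditions, so every sequence has a regular subsequence. Our main result is the following. Its proof and those of Theorems 3 and 4 are in the Appendix.

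**Theorem 2.** *Let $n\ge2$ and $n_0\ge1$ be fixed and let $(F,G,s)$ be regular.*

*(a) Consistent procedures of level $\alpha$ exist if and only if $\alpha\ge\alpha^*(J)$. In particular, if $J$ is empty there are none at any level.*

*(b) If the likelihood ratio is monotone, $j\in J$ and $j<n_0$, then gap rule $j$ is consistent.*

The impossibility in (a) covers all procedures, including those designed with knowledge of $F$, $G$ and $s$. The gap rules use no such knowledge. Under a monotone likelihood ratio, the combined rule is therefore consistent whenever any distribution-free procedure, at any level, is consistent.

**Corollary.** *Let $s=1$ and $nn_0\ge1/\alpha$. Consistent procedures of level $\alpha$ with $n$ replicates exist if and only if $C_{n-1}$ holds, that is, if and only if the oracle succeeds with $n-1$ replicates.*

Indeed, $C_{n-j}$ implies $C_{n-1}$, and for $s=1$ the latter implies $D_1$ with $B=A^c$. So $J$ contains 1 if $C_{n-1}$ holds and is empty otherwise, and (1) applies. Regularity is not needed here. The proof of sufficiency does not use it, and if $C_{n-1}$ fails, Lemma 1 of the Appendix yields a regular subsequence along which it fails.

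## 5 Larger Control Samples

We next ask how many controls are needed to recover the lost replicate.

Under a monotone likelihood ratio, the pairwise rule "reject $H_i$ if $\min Y_i>\max X$" recovers it with $n_0=\lceil(n!K/\alpha)^{1/n}\rceil$. Its error rate is at most $K/\binom{n_0+n}{n}\le\alpha$. It is consistent under $C_n$, because $A$ can be taken to be an upper half-line and $n_0F(A)\to0$. Without monotonicity one applies it to the values of $g/f$. By Proposition 1, no pairwise rule works with $n_0$ of smaller order. Joint procedures need only the square root of this number.

**Theorem 3.** *Let $n\ge3$, $s=1$, $n_0\to\infty$ and $n_0=O(K^{1/(2n)})$. For every $\alpha\in(0,1)$, consistent procedures of level $\alpha$ exist if and only if there are sets $A$ with*
$$G(A)\to1\quad\text{and}\quad K\,F(A)^{n-1}=o(n_0^2).\tag{2}$$

For $n_0$ of exact order $K^{1/(2n)}$, condition (2) is the oracle condition $C_n$. For $n_0$ of smaller order it is strictly stronger, as one sees by taking $F$ uniform on $(0,1)$ and $G$ uniform on a short subinterval.

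To reach (2), a procedure must allow for the mixed samples that occur by chance. Fix a set $A$ and a number $w\ge0$. Let $U_m$ be the number of treatment samples with exactly $m$ responses in $A$, divided by $\binom nm$, and put
$$Z=U_{n-1}-2wU_{n-2}+w^2U_{n-3},\qquad \Lambda=\frac{\alpha n_0}{16\log(1/\alpha)}.$$
In the population model,
$$E(Z)=\sum_{i=1}^K\psi(F_i(A)),\qquad \psi(p)=p^{n-3}(1-p)\{p-w(1-p)\}^2\ge0.\tag{3}$$
Because $\psi\ge0$, no treatment can cancel the contribution of the true hypotheses to this mean.

The *quadratic rule* rejects every $H_i$ with $Y_i\in A^n$, provided that no control lies in $A$, that $Z\le\Lambda$, and that
$$K(2w)^n\le\alpha,\qquad \frac{24}{\Lambda}+\frac{3K(2w)^{n-1}}{\Lambda^2}\le\alpha.\tag{4}$$
Otherwise it rejects nothing. It has level $\alpha$ for every choice of $A$ and $w$, and it is consistent under (2) when $w$ is the odds of $A$ under $F$.

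The Appendix also shows how to choose $A$ and $w$ from the joint ranks, given one tuning sequence. Unlike Theorem 1, the validity of this rule is claimed only for the population model.

## 6 The Normal Shift Model

Let $n_0\ge n$ be fixed, $F=N(0,1)$ and $G=N(\delta\sqrt{2\log K},1)$ with $\delta>0$. An oracle applying Bonferroni's rule to the sample means is consistent for $\delta^2>1/n$.

We now allow the other treatments to have effects of several sizes. In the definition of $P_i$, let $R$ give the shift $x_l\sqrt{2\log K}$ probability $K^{b_l-1+o(1)}$, for $l$ in a fixed finite set. Assume $0\le x_l\le\delta$, $0\le b_l\le1$ and $(x_0,b_0)=(0,1)$. Define
$$\Psi=\min_{1\le j\le n-1}\ \max_l\ \{b_l-jx_l^2-(n-j)(\delta-x_l)^2\}.$$

**Theorem 4.** *If $\Psi<0$, the combined rule is consistent. If $\Psi>0$, all procedures of level $\alpha$ satisfy $\limsup\beta\le e\alpha$.*

If about $K^b$ treatments have the full effect and the rest have none, the boundary is
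$$\delta^2=\min_{1\le j\le n-1}\max\left\{\frac1{n-j},\frac bj\right\}.$$
It equals $1/(n-1)$ for $b\le1/(n-1)$. For $b=1$ and even $n$ it equals $2/n$, so that half the replicates are lost. Thus additional effective treatments make each one harder to certify.

The hardest configuration has $x_l=l\delta/n$ and $b_l=1$ for $l=0,\ldots,n$. This is because $jx^2+(n-j)(\delta-x)^2$ has its minimum $j(n-j)\delta^2/n$ at $x=(n-j)\delta/n$. The boundary is then $\delta^2=n/\lfloor n^2/4\rfloor$.

## 7 An Example

Take $n=n_0=5$ and $\alpha=0.05$. For continuous data under the complete null hypothesis, the probability that some treatment sample lies entirely above the control sample is
$$\int_0^1\{1-(1-v^5)^K\}\,5(1-v)^4\,dv .$$
This is about $0.057$ for $K=25$ and increases with $K$. From that point on, neither Steel's one-sided test nor its step-down version can reject anything.

Gap rule 1 has level $0.05$ for every $K$. Let $K=1000$, with one treatment distributed as $N(4,1)$ and all other samples as $N(0,1)$. The rule misses that treatment only if one of its responses is at most $1.75$, or one is at most some control response, or another sample has four responses above $1.75$. Its power is therefore at least
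$$1-5\Phi(-2.25)-25\Phi(-2\sqrt2)-5\cdot999\,\Phi(-1.75)^4>0.86 .$$

This is a large effect, and a normal theory test would need less. Theorems 2–4 concern the limit $K\to\infty$. They do not say which $h$ and which score in Theorem 1 are best for a given $K$.

## Appendix

For measures, $Q\le cR$ means that $dQ/dR\le c$. We write $\chi^2(Q,R)=\int(dQ/dR)^2\,dR-1$. For probability measures, $Q\le cR$ implies $1+\chi^2(Q,R)\le c$.

**Lemma 1.** *Let $M>0$ vary with $K$. Sets with $G(A)\to1$ and $MF(A)\to0$ exist if and only if $G(g\le CMf)\to0$ for every constant $C$. They can then be taken of the form $\{g>tf\}$.*

*Proof.* Necessity follows from $G(g\le CMf)\le G(A^c)+CMF(A)$. Conversely, let $C_K\to\infty$ slowly enough and take $A=\{g>C_KMf\}$, for which $MF(A)\le1/C_K$. ∎

If such sets do not exist, then for some $C$ the probability $G(g\le CMf)$ stays away from zero along a subsequence. Conditioning $G$ on this event gives a distribution $\tilde G$ with
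$$\tilde G\le cG,\qquad \tilde G\le cMF\tag{5}$$
for a constant $c$. If such sets exist along no subsequence, a diagonal argument shows that (5) can be arranged for all large $K$. The same statements hold with $F$ and $G$ interchanged.

**The oracle condition.** Let $s=1$, and suppose that an oracle with $m$ replicates is consistent with error rate tending to zero, although $C_m$ fails. Take $\tilde G$ from (5) with $M=K^{1/m}$. Put one treatment sample from $\tilde G$ at a random position $i$, and draw all other samples from $F$.

Relative to the complete null hypothesis, this distribution has $\chi^2$ equal to $\chi^2(\tilde G^m,F^m)/K\le c^m$. So the probability of any rejection tends to zero. But given $i$, the distribution is at most $ec^mP_i$, because $(1-1/K)^{K-1}\ge1/e$. So $H_i$ is rejected with probability tending to one, a contradiction.

### The basic lower bound

Let $\tilde F$ and $\tilde G$ be distributions with $\tilde F^{n_0}\times\tilde G^n\le c_0\,F^{n_0}\times G^n$, and put $F_*=(1-\epsilon)\tilde F+\epsilon\tilde G$. Generate each response from $F_*$ by first choosing its component. The *type* of a treatment sample from $F_*$ is the number of its responses drawn from $\tilde F$.

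For a set $L$ of types, let $Q_L$ be the law of such a sample given that its type is not in $L$. Put
$$\Gamma_L=c_0\exp\{k^2\chi^2(Q_L,R)/K\}.$$

**Lemma 2.** *Let $R$ be any mixture of laws of random samples of size $n$. For $1\le k\le K$ and $J\subset\{1,\ldots,n-1\}$, every procedure of level $\alpha$ satisfies*
$$\alpha\ge\pi_J(k,\epsilon)-k\epsilon^n\sqrt{\Gamma_J(1-\beta)}\tag{6}$$
*and*
$$\alpha\ge(1-\epsilon)^{n_0}\,k\epsilon^n(1-\epsilon^n)^{k-1}\left(\beta-\sqrt{\Gamma_{\{0\}}-1}\right),\tag{7}$$
*whenever the constant $\Gamma$ involved is finite.*

*Proof.* Draw the control sample from $F_*$. Plant $k$ samples from $F_*$ at distinct random treatment positions, and draw the remaining samples from $R$. This is a mixture of population models in which the planted hypotheses are true. So the probability of rejecting one of them is at most $\alpha$.

Let $E$ be the event that all controls come from $\tilde F$ and that no planted sample has its type in $J$. Let $E_l$ be the event that the $l$-th planted sample has type 0. Then
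$$P\Big(E\cap\bigcup_lE_l\Big)=\pi_J(k,\epsilon),\qquad P(E\cap E_l)\le\epsilon^n.$$
Given $E\cap E_l$, the position $i$ of that sample is uniform. Given also $i$, the data have the following law $\tilde P_i$. The control sample is from $\tilde F$ and $Y_i$ is from $\tilde G$. The samples in a random set $S$ of $k-1$ other positions have law $Q_J$, and the rest have law $R$.

Write $y=\chi^2(Q_J,R)$ and let $S'$ be an independent copy of $S$. Then
$$\int\left(\frac{d\tilde P_i}{dP_i}\right)^2dP_i\le c_0\,E(1+y)^{|S\cap S'|}\le c_0\left(1+\frac{yk}K\right)^k\le\Gamma_J .$$
For the middle step, expand $(1+y)^{|S\cap S'|}$ as a sum over the subsets $T$ of $S\cap S'$ and use $P(T\subset S')\le(k/K)^{|T|}$.

By the Cauchy–Schwarz inequality,
$$\tilde P_i(\text{accept }H_i)\le\{\Gamma_JP_i(\text{accept }H_i)\}^{1/2}.$$
The average over $i$ is at most $\sqrt{\Gamma_J(1-\beta)}$. A union bound over $l$ gives (6).

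For (7), use the $k$ disjoint events that all controls come from $\tilde F$ and that the $l$-th planted sample is the only one of type 0. Their total probability is the factor in front of the last parenthesis in (7). The conditional law is $\tilde P_i$ with $Q_{\{0\}}$ in place of $Q_J$. Its total variation distance from $P_i$ is at most $\sqrt{\Gamma_{\{0\}}-1}$. ∎

### Proof of Theorem 2

*Necessity.* Let $j_1$ be the largest $j\in\{1,\ldots,n-1\}$ for which $D_j$ fails, with $j_1=0$ if there is none. Let $j_2$ be the smallest such $j$ for which $C_{n-j}$ fails, with $j_2=n$ if there is none. Every type outside $J$ is at most $j_1$ or at least $j_2$.

By regularity and (5), for all large $K$ there are distributions with
$$\tilde F\le cF,\qquad\tilde F\le cs^{1/j_1}G,\qquad\tilde G\le cG,\qquad\tilde G\le cK^{1/(n-j_2)}F .$$
If $j_1=0$ we take $\tilde F=F$ and omit the second inequality. If $j_2=n$ we take $\tilde G=G$ and omit the fourth.

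Let $Q$ be a product, in any order, of $j$ factors $\tilde F$ and $n-j$ factors $\tilde G$. Then
$$Q\le c^nsG^n\le c^nKR\quad\text{if }j\le j_1,\qquad Q\le c^nKF^n\le2c^nKR\quad\text{if }j\ge j_2 .$$
Hence $Q_J\le2c^nKR$, and $\Gamma_J$ stays bounded for fixed $k$ and $\epsilon$. If $\beta\to1$, then (6) gives $\alpha\ge\pi_J(k,\epsilon)$. Taking the supremum gives $\alpha\ge\alpha^*(J)$.

*Sufficiency.* Since $\alpha^*(J)\le\alpha<1$, the set $J$ is not empty. Take $A$ from $C_{n-\max J}$ and $B$ from $D_{\min J}$. These sets serve for every $j\in J$. Since $F(A)\to0$, we may replace $B$ by $B\setminus A$.

Say that a treatment sample has *pattern* $j$ if $j$ of its responses lie in $B$ and the rest in $A$. Reject all hypotheses whose samples have pattern 0, provided that all controls lie in $B$ and that no sample has its pattern in $J$.

The expected number of samples with pattern in $J$ under $P_i$ is at most
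$$\sum_{j\in J}\binom nj\{KF(A)^{n-j}+(s+1)G(B)^j\}\to0 .$$
Also $F(B)^{n_0}\to1$ and $G(A)^n\to1$. So the rule is consistent.

For its level, let $F_0$ be arbitrary. No false rejection is possible unless $F_0(A)$ and $F_0(B)$ are both positive, so put $\epsilon=F_0(A)/F_0(A\cup B)$. Condition on the number $k$ of true hypotheses whose samples lie wholly in $A\cup B$. The responses in these samples fall in $A$ independently with probability $\epsilon$.

A false rejection requires that one of these samples has pattern 0 and that none has its pattern in $J$. It also requires that all controls lie in $B$, an independent event of probability at most $(1-\epsilon)^{n_0}$. Its conditional probability is therefore at most $\pi_J(k,\epsilon)\le\alpha^*(J)$.

*Part (b).* By Lemma 1, $A$ can be taken to be an upper half-line and $B$ a disjoint lower half-line. Suppose that the rule just described rejects $H_i$. Then $\tau\in B$, so $Y_i$ has no low response. Every decoy has $j$ low responses, which lie in $B$, but does not have pattern $j$. So it has a high response outside $A$, and its score is below $\min Y_i$. Thus gap rule $j$ also rejects $H_i$. ∎

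### Proof of Theorem 3

*Necessity.* Put $M=(K/n_0^2)^{1/(n-1)}$. The assumption on $n_0$ gives $n_0^2=O(M)$. If (2) fails, take $\tilde G$ from (5) along a subsequence, and let $\tilde F=F$.

Apply (6) with $J=\emptyset$, $\epsilon=\eta/n_0$ and $k=\lceil\lambda\epsilon^{-n}\rceil$, where $\eta$ and $\lambda$ are positive constants. Note that $k=O(\sqrt K)$. A product with $m<n$ factors $\tilde G$ and $n-m$ factors $F$ is at most $2(cM)^mR$, while $\tilde G^n\le c^nKR$. The triangle inequality in $L^2(R)$ gives
$$k\sqrt{\chi^2(Q_\emptyset,R)}=O\Big(\sum_{m=0}^{n-1}n_0^{\,n-m}M^{m/2}+\sqrt K\Big)=O\big(n_0M^{(n-1)/2}+\sqrt K\big)=O(\sqrt K).$$
So $\Gamma_\emptyset$ is bounded. As $k\epsilon^n\to\lambda$, consistency would imply $\alpha\ge e^{-\eta}(1-e^{-\lambda})$. This is false for small $\eta$ and large $\lambda$.

*Level of the quadratic rule.* We may assume (4), so that $2w\le1$ and $\Lambda\ge24$. The contribution to $Z$ of a sample with $F_i(A)=p$ has second moment at most
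$$(1-p)\{p^{n-1}+4w^2p^{n-2}+w^4p^{n-3}\}\le3(1-p)\max(p,2w)^{n-1}.$$
For $p\ge2w$ we have $\psi(p)\ge p^{n-1}(1-p)/4$. Writing $\mu=E(Z)$, we obtain
$$\operatorname{var}(Z)\le12\mu+3K(2w)^{n-1}.\tag{8}$$

Let $k$ hypotheses be true and let $p=F_0(A)$. The error rate is at most each of $kp^n$, $(1-p)^{n_0}$ and $P(Z\le\Lambda)$. Suppose that the first two exceed $\alpha$. Then $p>2w$ by (4), and
$$p<\frac{\log(1/\alpha)}{n_0}=\frac{\alpha}{16\Lambda}<\frac12.$$
By (3), $\mu\ge kp^{n-1}/8>\alpha/(8p)>2\Lambda$. Chebyshev's inequality, (8) and (4) give
$$P(Z\le\Lambda)\le\frac{4\operatorname{var}(Z)}{\mu^2}\le\frac{24}\Lambda+\frac{3K(2w)^{n-1}}{\Lambda^2}\le\alpha .$$

*Consistency.* Take $A$ from (2), and put $p=F(A)$ and $w=p/(1-p)$. Then $p=o(K^{-1/n})$, so $n_0p\to0$ and (4) holds for large $K$. With probability tending to one under $P_i$, no control lies in $A$ and $Y_i\in A^n$.

Given which treatments are effective, the ineffective ones contribute to $Z$ a sum with mean zero and, by (8), variance $o(n_0^2)$. The expected number of effective treatments is at most 2, and each contributes at most 1 in absolute value. Hence $Z=o_P(n_0)$, and $Z\le\Lambda$ with probability tending to one. ∎

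*A version based on joint ranks.* Choose $\rho$ with $K\rho\to\infty$ and $K\rho^{n-1}=o(n_0^2)$. Split the treatments into three fixed groups of nearly equal size. Test each group by the quadratic rule at level $\alpha/3$, choosing $A$ and $w$ from the first responses of the samples in the other two groups.

From one of these groups take the $\lceil K\rho\rceil$-th largest first response $t$, and set $A=(t,\infty)$. From the other take the proportion $\hat p$ of first responses in $A$, and set $w=\hat p/(1-\hat p)$. Reject nothing if these are undefined. Conditioning on the two groups shows that the error rate in the tested group is at most $\alpha/3$.

This version is consistent whenever there are upper half-lines $A'$ with $G(A')\to1$ and $F(A')=o(\rho)$. The expected number of first responses in $A'$ is then $o(K\rho)$, so $A'\subset A$ with probability tending to one. Comparison with uniform order statistics gives $p=F(A)=O_P(\rho)$, and the binomial variance gives $\hat p-p=O_P(\sqrt{\rho/K})$. Hence $w=O_P(\rho)$ and
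$$K\psi(p)\le K(p-\hat p)^2/(1-\hat p)^2=O_P(\rho).$$
The preceding consistency argument now applies conditionally, with mean $o_P(1)$ in place of zero. Under (2) and a monotone likelihood ratio, a suitable $\rho$ always exists.

### Proof of Theorem 4

Put $\Delta=\delta\sqrt{2\log K}$ and $v=(\log K)^{1/4}$.

Suppose that $\Psi<0$, and let $j$ attain the minimum in its definition. With probability tending to one under $P_i$, all controls are at most $v$ and all entries of $Y_i$ exceed $\Delta-v$. By the normal tail bound, the expected number of other samples with $j$ responses at most $v$ and $n-j$ above $\Delta-v$ is at most $K^{\Psi+o(1)}\to0$. If there is no such sample, gap rule $j$ rejects $H_i$.

Suppose that $\Psi>0$. Let $\tilde F$ and $\tilde G$ be $F$ and $G$ conditioned to lie within $v$ of their means, so that $c_0\to1$. Consider a product $Q$ of $j$ factors $\tilde F$ and $n-j$ factors $\tilde G$. Its density with respect to $N(x_l\sqrt{2\log K},1)^n$ is at most
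$$K^{jx_l^2+(n-j)(\delta-x_l)^2+o(1)}.$$
For $1\le j\le n-1$, the best choice of $l$ gives $Q\le K^{1-\Psi+o(1)}R$. For $j=n$, the choice $l=0$ gives $Q\le K^{o(1)}R$. Thus $\chi^2(Q_{\{0\}},R)=o(K)$, and $\Gamma_{\{0\}}\to1$ for fixed $k$ and $\epsilon$. With $k\ge2$ and $\epsilon=k^{-1/n}$, inequality (7) yields
$$\alpha\ge(1-k^{-1/n})^{n_0}e^{-1}\limsup\beta .$$
Letting $k\to\infty$ completes the proof. ∎
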